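\documentclass[prl,aps,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,times}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Holomorphic kernels and the query complexity of the quantum support vector machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum least-squares support vector machine reaches nonlinear kernels through tensor powers of the data. We ask how its cost depends on the kernel when the data are unit vectors in $\CC^N$, supplied by a black-box preparation unitary and its inverse. Fix a nonconstant polynomial kernel with nonnegative coefficients in $z=\ip{x}{x'}$ and $\bar z$, and let $\kappa$ be the inverse regularization strength. We determine, up to logarithms, the worst-case number of queries needed to train and classify at a small fixed relative margin. It is $\Theta(\sqrt\kappa)$ if the kernel contains only $z$ or only $\bar z$. For all other such kernels, including the fidelity kernel $|z|^2$, it is $\tilde\Theta(\sqrt{\kappa\min(\kappa,N)})$, which is quadratically larger in high dimension. The same dichotomy governs estimation of the optimal training objective. Access to the complex conjugate of the oracle removes the gap.
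\end{abstract}

\maketitle

A kernel machine sees its data only through pairwise similarities. Classically, one similarity function can be exchanged for another without changing the training algorithm. The quantum support vector machine (SVM) of Rebentrost, Mohseni, and Lloyd \cite{RML} solves the least-squares training problem \cite{Suykens} by preparing the feature vectors themselves as quantum states. Tensor powers of the data then provide polynomial kernels. For complex data, however, they provide only \emph{holomorphic} polynomials in $z=\ip{x}{x'}$. The standard kernel of quantum machine learning, the fidelity $|z|^2$ \cite{Havlicek,Schuld}, is not among them. The numbers $z^2$ and $|z|^2$ are equally easy to estimate. Are the two machines equally easy to train?

In this paper, we show that they are not, when the data come from a black-box unitary and its inverse. For $M$ examples and error weight $\gamma$, the relevant parameter is $\kappa=\gamma M$. In dimension $N\geq\kappa$ and at a small fixed relative margin, training and classifying take $\Theta(\sqrt\kappa)$ queries with the kernel $z^2$ and $\tilde\Theta(\kappa)$ queries with $|z|^2$, in the worst case. The tilde hides logarithmic factors. Every nonconstant polynomial in $z,\bar z$ with nonnegative coefficients behaves like one of these two examples, and all real-valued ones are of the slow kind. The lower bound applies to every quantum algorithm, although only a single label has to be produced.

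The $\sqrt\kappa$ scaling is known for regression with accessible feature vectors \cite{CGJ,GSLW,CMP}. Liu and Rebentrost \cite{Liu} treated the fidelity kernel with the oracle used here, by exponentiating its kernel matrix. Orsucci and Dunjko \cite{Orsucci} showed that general positive-definite systems cost linearly in the condition number, while a suitable factorization can give a square root. Their lower bound does not decide our question, because the data oracle is stronger than access to the kernel matrix and might supply a factorization. For fidelity kernels, Ref.~\cite{Gentinetta} bounds the number of measurement shots used in training. Ref.~\cite{GilFuster} finds the optimal cost of inference from given coefficients and leaves training open. Tang, Wright, and Zhandry \cite{TWZ} showed that conjugate queries can help: without them, testing whether a state is real needs $\Omega(N^{1/4})$ queries. To our knowledge, no lower bound beyond the elementary $\Omega(\sqrt\kappa)$ was known for the tasks and oracle considered here. Our algorithms combine standard tools, and the new contribution is the matching lower bound.

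\emph{Support vector machine.$-$}
The training set consists of unit vectors $x_1,\dots,x_M\in\CC^N$ with labels $y_j=\pm1$. The kernel is $f(\ip{x}{x'})$, where
\begin{equation}\label{eqKernel}
f(z)=\sum_{k,m\geq0}c_{km}z^k\bar z^m,\quad c_{km}\geq0,\quad \sum_{k,m} c_{km}=1 .
\end{equation}
Series of this form are exactly the normalized continuous functions of the overlap that are positive definite in every dimension \cite{Christensen}. We take $f$ to be a fixed polynomial and return to infinite series at the end. A feature map is
\begin{equation}
\phi(x)=\bigoplus_{k,m}\sqrt{c_{km}}\;x^{\otimes k}\otimes\bar x^{\otimes m}.
\end{equation}
Put $A=\sum k\,c_{km}$ and $B=\sum m\,c_{km}$. We call $f$ \emph{mixed} if $AB>0$. A real-valued kernel has $c_{km}=c_{mk}$, so it is mixed unless it is constant.

Training minimizes the strictly convex objective
\begin{equation}\label{eqObjective}
E(w,b)=\frac1M\sum_{j=1}^M|y_j-g(x_j)|^2+\frac{|w|^2}{\kappa},
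\end{equation}
where $g(x)=\ip{\phi(x)}{w}+b$. For real kernels this is the least-squares SVM of \cite{RML,Suykens} with $\gamma=\kappa/M$. A new unit vector $x_0$ receives the label ${\rm sign}\re g(x_0)$. Since $E(0,0)=1$, the minimum $E_{\min}$ lies in $[0,1]$ and the minimizer has $|w|\leq\sqrt\kappa$. Thus $\sqrt\kappa$ is the scale of the decision function. We consider two tasks, each with success probability at least $2/3$:
\begin{itemize}
\item \emph{Classification at relative margin $\epsilon$:} output the label of $x_0$, given that $|\re g(x_0)|\geq\epsilon\sqrt\kappa$.
\item \emph{Objective estimation:} output $E_{\min}$ within additive error $\epsilon$.
\end{itemize}

\emph{Quantum access and the cost of a kernel.$-$}
The data oracle is $\mathcal O=\sum_{j=0}^M\ket j\bra j\otimes U_j$, where $U_je_0=x_j$ for a fixed standard basis vector $e_0$. A query is one controlled use of $\mathcal O$ or $\mathcal O^\dagger$. An algorithm must work for every choice of the unitaries $U_j$. The labels and all other gates are free. We count all queries, from training through output, in the worst case over training sets of any size. Constants may depend on $f$ and $\epsilon$.

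\medskip\noindent\textbf{Theorem.}
\emph{For each nonconstant polynomial (\ref{eqKernel}) there is an $\epsilon_f>0$ with the following property. Fix $0<\epsilon\leq\epsilon_f$. For $\kappa\geq1$ and $N\geq2$, put $d=\min(\kappa,N)$, and let $Q$ be the query complexity of either task.}

\emph{(i) If $f$ is not mixed, then $Q=\Theta(\sqrt\kappa)$.}

\emph{(ii) If $f$ is mixed, then}
\begin{equation}\label{eqMain}
\Omega\!\left(\frac{\sqrt{\kappa d}}{\log^5(2d)}\right)\leq Q\leq O(\sqrt{\kappa d}).
\end{equation}
\emph{The lower bound holds even for a fixed, known $x_0$.}

\emph{(iii) If the conjugate oracle $\bar{\mathcal O}$ and its inverse may also be queried, then $Q=\Theta(\sqrt\kappa)$ in both cases.}
\medskip

\emph{Classification.$-$}
We begin with the upper bounds. Define $\Phi\ket j=\sqrt{p_j}\,\phi(x_j)$, with $p_0=1/2$ and $p_j=1/(2M)$ for $j\geq1$. Let $\ket+$ and $\ket y$ be the unit vectors proportional to $\sum_{j\geq1}\ket j$ and $\sum_{j\geq1}y_j\ket j$. Let $J=\sum_{j\geq1}\ket j\bra j-\ket+\bra+$, and set
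\begin{equation}
\Gamma=\sqrt2\left[J+\kappa^{-1/2}(\ket0-\ket+)\bra0\right],\quad\Psi=\Phi\Gamma .
\end{equation}
The matrix $\Gamma$ is known and has norm at most $2$. Write $X=\sqrt2\,\Phi J$ for the centered feature matrix, $\tilde\phi=\phi(x_0)-M^{-1}\sum_{j\geq1}\phi(x_j)$, and $S=1+\kappa XX^\dagger$. Eliminating $b$ from Eq.~(\ref{eqObjective}) gives $w=\kappa S^{-1}X\ket y$ and $g(x_0)=\ip{+}{y}+\ip{\tilde\phi}{w}$.

Now consider
\begin{equation*}
R=(1+\kappa\Psi^\dagger\Psi)^{-1}=1-\kappa\Psi^\dagger(S+\tilde\phi\tilde\phi^\dagger)^{-1}\Psi .
\end{equation*}
The Sherman--Morrison formula yields $\bra0R\ket0=(1+\tilde\phi^\dagger S^{-1}\tilde\phi)^{-1}\geq1/5$ and
\begin{equation}\label{eqRatio}
g(x_0)=\ip{+}{y}-\sqrt\kappa\,\frac{\bra0R\ket y}{\bra0R\ket0}.
\end{equation}
It therefore suffices to estimate two matrix elements of $R$ within a small multiple of $\epsilon$. The objective $E_{\min}=\bra yJ(1+\kappa X^\dagger X)^{-1}J\ket y$ is a matrix element of the same kind, with $\Gamma$ replaced by $\sqrt2J$.

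A block encoding of a contraction $V$ is a unitary having $V$ as a block. For an even real polynomial $P$ bounded by $1$ on $[-1,1]$, singular value transformation encodes $P(\sqrt{V^\dagger V})$ with $O(\deg P)$ uses of this unitary and its inverse \cite{GSLW}. By Jackson's theorem, a function with Lipschitz constant $\lambda$ has an $\epsilon$-approximation of degree $O(\lambda/\epsilon)$. Estimating a matrix element costs a further factor $O(1/\epsilon)$ \cite{BHMT}. We apply these facts in two ways.

First, suppose that $\ket j\mapsto\ket j\ket{\phi(x_j)}$ costs $q_\phi$ queries. Projecting the index onto $\sum_j\sqrt{p_j}\ket j$ encodes $\Phi$, and hence $V=\Psi/2$. The function $(1+4\kappa s^2)^{-1}$ has Lipschitz constant $O(\sqrt\kappa)$, so the total cost is $O(q_\phi\sqrt\kappa/\epsilon^2)$. We have $q_\phi=O(1)$ if $B=0$ or if $\bar{\mathcal O}$ is available. The case $A=0$ reduces to $B=0$, because conjugating $f$ changes neither $\re g$ nor $E_{\min}$.

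For any polynomial $f$ we have $q_\phi=O(\sqrt N)$. Indeed, apply $U_j^\dagger$ to half of a maximally entangled state and project that half onto $e_0$. As in transposition by teleportation \cite{Quintino}, this leaves $\bar x_j/\sqrt N$. The amplitude is known, so it can be amplified exactly \cite{BHMT}.

Second, we can avoid feature vectors. The number $\ip{x_j}{x_{j'}}^k\,\ip{x_{j'}}{x_j}^m$ is a matrix element of $(U_j^\dagger U_{j'})^{\otimes k}\otimes(U_{j'}^\dagger U_j)^{\otimes m}$. A control register with amplitudes $\sqrt{c_{km}}$ makes each kernel entry an amplitude of an $O(1)$-query circuit. On input $\ket{j'}$, prepare $\sum_j\sqrt{p_j}\ket j$, run this circuit, and project the input register onto the same superposition. This encodes $\Phi^\dagger\Phi$, and hence $V=\Psi^\dagger\Psi/4$. The function $(1+4\kappa|s|)^{-1}$ then gives the cost $O(\kappa/\epsilon^2)$. All upper bounds of the theorem follow.

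\emph{Data near a reference state.$-$}
For $v\perp e_0$, define
\begin{equation*}
U_v=\exp(\ket v\bra{e_0}-\ket{e_0}\bra v),\qquad x(v)=U_ve_0 .
\end{equation*}
All our hard instances use these preparation unitaries. Their training sets are invariant under $(x(v),y)\mapsto(x(-v),-y)$. The map $x(v)\mapsto x(-v)$ induces a unitary involution of the feature space. By uniqueness, the minimizer has $b=0$ and a weight vector that is odd under this involution. Consequently $g(x(v))=\ip{\phi_o(v)}{w}$, where $\phi_o(v)=[\phi(x(v))-\phi(x(-v))]/2$.

The linear part of $\phi_o$ is $\Lambda(v)=\Lambda_1v+\Lambda_2\bar v$, with
\begin{equation}\label{eqLambda}
\Lambda_1^\dagger\Lambda_1=A,\quad\Lambda_2^\dagger\Lambda_2=B,\quad\Lambda_1^\dagger\Lambda_2=0 .
\end{equation}
Appendix A proves this and the following error bound. If a matrix $V$ has columns $v_j\perp e_0$ of length at most $\rho$, then
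\begin{equation}\label{eqLinear}
\Big(\sum_j|\ip{\phi_o(v_j)-\Lambda(v_j)}{w}|^2\Big)^{1/2}\leq C_f\,\rho^2\|V\|\,|w| .
\end{equation}

Two examples already give the bound $\Omega(\sqrt\kappa)$. Take a basis vector $e_*\perp e_0$, a small constant $\vartheta$, and $v=\sigma\vartheta e_*/\sqrt\kappa$ with $\sigma\in\{0,\pm1\}$. Train on $(x(v),+1)$ and $(x(-v),-1)$, and let $x_0=x(\vartheta e_*)$. Then $w=\kappa\phi_o(v)/(1+\kappa|\phi_o(v)|^2)$, so
\begin{align*}
g(x_0)&=\sigma\vartheta^2(A+B)\sqrt\kappa\,[1+O(\vartheta^2)],\\
1-E_{\min}&=\sigma^2\vartheta^2(A+B)\,[1+O(\vartheta^2)].
\end{align*}
For small $\epsilon$, either task distinguishes two oracles at distance $O(\kappa^{-1/2})$. The hybrid argument \cite{BBBV} gives $Q=\Omega(\sqrt\kappa)$, with or without conjugate queries. This proves (i), (iii), and (ii) for bounded $d$. From now on $f$ is mixed and $d$ is large.

\emph{A hard training set.$-$}
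By Eq.~(\ref{eqLambda}), a mixed kernel can represent every \emph{real}-linear function of $v$ to first order. It can therefore follow a chain of linear maps with a complex conjugation at each step. Set
\begin{equation}
n=\left\lfloor\frac{d}{\log^6d}\right\rfloor,\qquad L=2\lceil\log_2n\rceil .
\end{equation}
Let $D_1,\dots,D_L$ be independent $n\times n$ matrices with independent centered circular complex Gaussian entries of variance $1/n$. With $W=D_L\cdots D_1$, we hide a sign $\sigma=\pm1$ in the vector
\begin{equation}
t=\sigma W\ket1 .
\end{equation}

Choose $L+1$ disjoint coordinate blocks of size $n$, orthogonal to $e_0$ and $e_*$ and numbered $l=0,\dots,L$. Let $\iota_l(v)$ place $v$ in block $l$ when $l$ is even, and $\bar v$ when $l$ is odd. The real-linear maps
\begin{equation}
h_l(v)=\iota_l(D_lv)-\iota_{l-1}(v),\quad l=1,\dots,L,
\end{equation}
define $2nL$ \emph{link vectors} $h_l(\ket\nu)$ and $h_l(i\ket\nu)$, $\nu=1,\dots,n$. For a constant $C_0$ chosen below, put
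\begin{align}
\beta&=C_0L/\sqrt\kappa,&\theta&=\beta L\sqrt n,\nonumber\\
v_{\rm in}&=\beta\,\iota_0(\ket1),&v_{\rm out}&=\beta\,[\iota_L(t)-e_*/L].
\end{align}
The training set has three groups of $8nL$ examples:
\begin{enumerate}
\item for each link vector $h$, the four examples $(x(\pm\theta h),\pm1)$, with all sign combinations;
\item $2nL$ copies of the four examples $(x(\pm v_{\rm out}),\pm1)$;
\item $4nL$ copies of the pair $(x(v_{\rm in}),+1)$, $(x(-v_{\rm in}),-1)$.
\end{enumerate}
The vector to be classified is again $x_0=x(\vartheta e_*)$, for a small constant $\vartheta$.

We show that its label is $\sigma$, using witnesses in the manner of span programs \cite{Reichardt,Belovs}. Define $u_0=\ket1$ and $u_l=D_lu_{l-1}$. In the other direction, define $r_L=u_L/|u_L|^2$ and $r_{l-1}=D_l^\dagger r_l$, so that $\ip{u_l}{r_l}=1$ for all $l$. Appendix B shows that, with probability at least $0.98$,
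\begin{equation}\label{eqGood}
\|D_l\|\leq3,\quad\tfrac12\leq|u_l|\leq2,\quad\sum_{l'}|r_{l'}|^2\leq400(L+1)^2
\end{equation}
for all $l$. Assume this event.

For odd $w$ put $\ell(v)=\ip{\Lambda(v)}{w}$, and define $\eta(w)\geq0$ by
\begin{align}
\eta^2={}&|1-\ell(v_{\rm in})|^2+|\ell(v_{\rm out})|^2\nonumber\\
&+\frac1{2nL}\sum_h|\ell(\theta h)|^2+\frac{3|w|^2}{\kappa}.
\end{align}
With $g(x(v))$ in place of $\ell(v)$, the right side equals $3E-2$. The matrix of link vectors has norm at most $6$. For $|w|\leq\sqrt\kappa$, Eq.~(\ref{eqLinear}) and the triangle inequality thus give
\begin{align}
|\eta-\sqrt{3E-2}|&=O\Big(\beta^3\sqrt\kappa+\frac{\theta^3\sqrt\kappa}{\sqrt{nL}}\Big)\nonumber\\
&=O(C_0^3L^{11/2}n/\kappa)=o(1)\label{eqEta}
\end{align}
as $d\to\infty$.

Let $r=\sum_l\iota_l(r_l)+\sigma Le_*$, and consider the odd trial vector
\begin{equation}
w_0=\frac1{2\beta}\left(\frac{\Lambda_1r}{A}+\frac{\Lambda_2\bar r}{B}\right).
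\end{equation}
This is the step that requires $AB>0$. It gives $\ell(v)=\re\ip vr/\beta$. This function vanishes on all link vectors and on $v_{\rm out}$, and it equals $1$ on $v_{\rm in}$. Hence $\eta(w_0)=\sqrt{3/\kappa}\,|w_0|=O(1/C_0)$. Fix $C_0$ so that $\eta(w_0)\leq1/40$. By Eq.~(\ref{eqEta}), the true minimizer has $\eta\leq1/20$.

For any odd $w$, the telescoping sum
\begin{equation*}
\iota_L(u_L)-\iota_0(u_0)=\sum_{l=1}^Lh_l(u_{l-1})
\end{equation*}
is a real combination of link vectors whose coefficient vector has length at most $2\sqrt L$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eqTelescope}
|\beta\,\ell(\iota_L(u_L))-\ell(v_{\rm in})|\leq\frac\beta\theta\,2\sqrt L\sqrt{2nL}\,\eta\leq3\eta .
\end{equation}
At the minimizer, it follows that $|\beta\ell(e_*)/L-\sigma|\leq5\eta\leq1/4$. Since $g(x_0)=\vartheta\ell(e_*)+O(\vartheta^3\sqrt\kappa)$, a sufficiently small constant $\vartheta$ ensures
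\begin{equation}
\sigma\re g(x_0)\geq\frac{\vartheta}{2C_0}\sqrt\kappa .
\end{equation}
The label is $\sigma$, with constant relative margin.

For objective estimation, use $v_{\rm out}=\beta\iota_L(t)-v_{\rm in}$ instead. If $\sigma=1$, the same trial vector has $\eta\leq1/40$. If $\sigma=-1$, Eq.~(\ref{eqTelescope}) gives $|\ell(v_{\rm out})+2|\leq5\eta$, which forces $\eta\geq1/3$. By Eq.~(\ref{eqEta}), an estimate of $E_{\min}$ to small constant error also reveals $\sigma$.

\emph{Query analysis.$-$}
It remains to show that $\sigma$ is hard to extract from the oracle. The chain resembles $k$-fold Forrelation \cite{AA}, and we borrow the plan of interpolation followed by Gaussian integration by parts from the classical lower bound of Bansal and Sinha \cite{Bansal}. To handle quantum queries we count excitations of the purified input, in the spirit of Zhandry's compressed oracle \cite{Zhandry}.

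Regard $t\in\CC^n$ as a free parameter. The oracle is $\mathcal O=e^G$, where
\begin{equation*}
G=\sum_j\ket j\bra j\otimes(\ket{v_j}\bra{e_0}-\ket{e_0}\bra{v_j})
\end{equation*}
and $x_j=x(v_j)$. The generator $G$ is real-affine in $D=(D_1,\dots,D_L)$ and $t$.

Let $p(D,t)$ be the mean of the $\pm1$ output of a $q$-query algorithm. After measurements are deferred, $p$ is a matrix element of a product of $2q$ queries and fixed unitaries, one of which is the measured observable. Moving the fixed unitaries to one side gives
\begin{equation}\label{eqAmplitude}
p(D,t)=\bra\xi U(T,0)\ket\zeta,\qquad T=2q\theta ,
\end{equation}
with fixed unit vectors $\xi,\zeta$. Here $U$ solves $\partial_\tau U=H(\tau)U$. On each successive time interval of length $\theta$, the anti-Hermitian operator $H(\tau)$ is a controlled $\pm G/\theta$, conjugated by a fixed unitary. Duhamel's formula shows that $p$ is $2q\beta$-Lipschitz in $t$.

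We interpolate between the two signs by setting
\begin{equation*}
P(\chi)=\EE\,p\big(D,\,W(\cos\chi\ket1+\sin\chi\ket2)\big).
\end{equation*}
An algorithm for either task yields $P(0)\geq0.98/3-0.02>1/4$, and likewise $P(\pi)<-1/4$.

To bound $P'(\chi)$, now take $u_0=\cos\chi\ket1+\sin\chi\ket2$ and $s_0=du_0/d\chi$, a unit vector orthogonal to $u_0$. Again let $u_l=D_lu_{l-1}$, and let $\Pi_l$ project onto $u_l^\perp$. A Gaussian matrix acts independently on orthogonal subspaces. Conditional on $u_0,\dots,u_L$, we may therefore write
\begin{equation}\label{eqCondition}
D_l=\frac{u_lu_{l-1}^\dagger}{|u_{l-1}|^2}+Z_l\Pi_{l-1},
\end{equation}
where the $Z_l$ are independent matrices with the original Gaussian law. This conditioning fixes $t=u_L$. Define $s_l=Z_l\Pi_{l-1}s_{l-1}$. Induction using Eq.~(\ref{eqCondition}) gives
\begin{equation}\label{eqVelocity}
\frac{dt}{d\chi}=Ws_0=s_L+u_L\sum_{l=1}^{L-1}\frac{\ip{u_l}{s_l}}{|u_l|^2}.
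\end{equation}

Conditionally, $\EE|s_l|^2\leq1$ and $\EE|\ip{u_l}{s_l}|^2\leq|u_l|^2/n$. Unconditionally, $\EE(|u_L|^2/|u_l|^2)=1$. The second term of Eq.~(\ref{eqVelocity}) thus has mean length at most $L/\sqrt n$. It contributes at most $2q\beta L/\sqrt n$ to $|P'|$.

The first term contributes $2\re\sum_\mu\EE[\overline{(s_L)_\mu}\,\partial p/\partial\bar t_\mu]$. The derivative inserts into Eq.~(\ref{eqAmplitude}) an operator that is independent of the $Z_l$ and has norm at most $\beta/\theta$, integrated over $[0,T]$. Appendix C proves the central estimate for such insertions.

\medskip\noindent\textbf{Lemma.}
\emph{Let $\delta=400^{-4}$, and suppose $T\leq\delta n$ and $L\leq\delta n$. Condition on $u_0,\dots,u_L$. For every index $\mu$, every $\tau_0\in[0,T]$, and every contraction $Y$ independent of the $Z_l$,}
\begin{equation}\label{eqChain}
\left|\EE\big[\overline{(s_L)_\mu}\,\bra\xi U(T,\tau_0)\,Y\,U(\tau_0,0)\ket\zeta\big]\right|\leq2^{-L}.
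\end{equation}

The condition $L\leq\delta n$ holds for large $d$, and $2^{-L}\leq n^{-2}$. If $2q\theta\leq\delta n$, we conclude that
\begin{equation*}
\frac12<|P(0)-P(\pi)|\leq2\pi q\beta\Big(\frac L{\sqrt n}+\frac2n\Big)\leq\frac{13\,q\beta L}{\sqrt n}.
\end{equation*}
Otherwise $q>\delta n/(2\theta)$. In both cases $q=\Omega(\sqrt{\kappa n}/L^2)$, which is the lower bound of Eq.~(\ref{eqMain}). This completes the proof of the theorem.

The hard sets have $M=24nL\leq\kappa$ examples. Repeating all examples equally often affects neither Eq.~(\ref{eqObjective}) nor the proof, so we can arrange $1\leq\gamma\leq2$. In this regime, with $N\geq M$, the two kinds of kernel cost $\Theta(\sqrt M)$ and $\tilde\Theta(M)$ queries.

\emph{Nonpolynomial kernels.$-$}
Suppose the coefficients in Eq.~(\ref{eqKernel}) decay exponentially in $k+m$. An example is the Gaussian kernel $e^{-|x-x'|^2}=e^{-2}e^ze^{\bar z}$, which is mixed. The lower bounds use only Eqs.~(\ref{eqLambda}) and (\ref{eqLinear}), whose constants remain finite. For the upper bounds, move all coefficients above degree $O(\log(\kappa/\epsilon))$ to the constant term. This changes each kernel entry by at most a small multiple of $\epsilon/\kappa$, and hence $R$ by a small multiple of $\epsilon$. The theorem therefore extends to these kernels, with one more logarithmic factor in the upper bounds.

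\emph{Conclusion.$-$}
For black-box complex data, the choice of kernel changes the exponent in the cost of the least-squares SVM. In high dimension and at small fixed accuracy, the kernels considered here have exponent $1/2$ or $1$ in $\kappa$, with nothing in between. Exponent $1/2$ is attained precisely by the kernels that the tensor-power construction of \cite{RML} provides, and by their conjugates. The obstruction concerns data generated by an unknown reversible process. It disappears for real vectors, and for a known circuit, which can be conjugated gate by gate. We have not determined the exact logarithmic factors or the optimal dependence on a margin that shrinks with $\kappa$.

\section{Appendix A: Linearizing the feature map}

Write $x(v)=c\,e_0+s\,v$, with $c=\cos|v|$ and $s=\sin|v|/|v|$. Consider a summand of $\phi$ with $K=k+m$ tensor factors. Expand its odd part, and group the terms by the first position $a$ at which $v$ or $\bar v$ occurs. The group for position $a$ is
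\begin{equation*}
c^{a-1}s\;e_0^{\otimes(a-1)}\otimes v^{(a)}\otimes F_a .
\end{equation*}
Here $v^{(a)}=v$ for $a\leq k$ and $v^{(a)}=\bar v$ otherwise. The vector $F_a$ is the even part of the product of the remaining factors. The linear term is obtained by setting $c=s=1$ and $F_a=e_0^{\otimes(K-a)}$. Different positions give orthogonal ranges, which proves Eq.~(\ref{eqLambda}).

Along the path $\lambda\mapsto x(\lambda v)$, a product of at most $K$ factors has second derivative of length at most $K^2|v|^2$. Hence $|F_a-e_0^{\otimes(K-a)}|\leq K^2|v|^2/2$. Also $|F_a|\leq1$ and $|c^{a-1}s-1|\leq K|v|^2/2$. Up to the order of the factors, the error at position $a$ is therefore $v^{(a)}\otimes\omega$, with $|\omega|\leq K^2|v|^2$.

A matrix with columns $v_j\otimes\omega_j$ is the product of $V\otimes1$ and the map $\ket j\mapsto\ket j\otimes\omega_j$. Its norm is at most $\|V\|\max_j|\omega_j|$, and the same holds with $\bar V$. Summing over positions and taking the direct sum over monomials proves Eq.~(\ref{eqLinear}), with $C_f^2=\sum c_{km}(k+m)^6$.

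\section{Appendix B: Norms along the random chain}

A real $n\times n$ standard Gaussian matrix has norm above $2\sqrt n+\lambda$ with probability at most $e^{-\lambda^2/2}$ \cite{Davidson}. Applying this to real and imaginary parts shows that all $\|D_l\|\leq3$ with probability $1-o(1)$.

The ratios $|u_l|^2/|u_{l-1}|^2$ are independent, with mean $1$ and variance $1/n$. Thus $|u_l|^2$ is a martingale with final variance $(1+1/n)^L-1=o(1)$. Doob's inequality gives $1/2\leq|u_l|\leq2$ for all $l$ with probability $1-o(1)$.

Condition on such a trajectory. Equation (\ref{eqCondition}) and $\ip{u_l}{r_l}=1$ give the orthogonal decomposition
\begin{equation*}
r_{l-1}=\frac{u_{l-1}}{|u_{l-1}|^2}+\Pi_{l-1}Z_l^\dagger r_l .
\end{equation*}
The vector $r_l$ is independent of $Z_l$, so $\EE|r_{l-1}|^2\leq4+\EE|r_l|^2$. Since $|r_L|^2\leq4$, we obtain $\EE\sum_l|r_l|^2\leq4(L+1)^2$. By Markov's inequality, the last condition in Eq.~(\ref{eqGood}) fails with conditional probability at most $0.01$.

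\section{Appendix C: Estimate for the alternating chain}

We prove the lemma. Throughout, $u_0,\dots,u_L$ are fixed. We work with vector-valued functions of the $Z_l$, with inner product $\EE\ip{F}{F'}$. By Duhamel's formula, all functions below are smooth with derivatives of polynomial growth, uniformly for bounded times. This justifies the integrations by parts and the differentiation of weighted norms.

\emph{Bosonic operators.$-$}
For each entry $z$ of each $Z_l$, set $\hat a=n^{-1/2}\partial_z$ and $\hat b=n^{-1/2}\partial_{\bar z}$. Gaussian integration by parts shows that these are independent bosonic annihilation operators, and that
\begin{equation*}
z=(\hat a^\dagger+\hat b)/\sqrt n,\qquad\bar z=(\hat a+\hat b^\dagger)/\sqrt n .
\end{equation*}
The vacuum consists of the constant functions. Let $\mathcal N$ be the total number operator. We split multiplication by $\bar Z_l$ entrywise as
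\begin{equation*}
\bar Z_l=Z_l^-+Z_l^+,\quad Z_l^-=\hat a_l/\sqrt n,\quad Z_l^+=\hat b_l^\dagger/\sqrt n .
\end{equation*}

An array of operators with indices $\mu,\nu$ becomes a single operator when we attach an $n$-dimensional register, or \emph{wire}, to each index. We say that an index is \emph{emitted} if it is attached as a ket, and \emph{absorbed} if it is attached as a bra. On $k$-particle states the following bounds hold:
\begin{enumerate}
\item[(a)] $Z_l^-$ with both indices emitted has norm at most $\sqrt{k/n}$.
\item[(b)] $Z_l^-$ with its row index emitted has norm at most $\sqrt{1+k/n}$, whichever way the column index is attached. So does $Z_l^+$ with its row index absorbed.
\end{enumerate}
Bound (a) is the inequality $\sum\hat a_{\mu\nu}^\dagger\hat a_{\mu\nu}\leq\mathcal N$. For (b), the operator $\mathcal R=\sum\ket\mu\bra\nu\otimes\hat a_{\mu\nu}$ satisfies
\begin{equation*}
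\mathcal R\mathcal R^\dagger=n+\sum_{\mu,\mu',\nu}\ket\mu\bra{\mu'}\otimes\hat a^\dagger_{\mu'\nu}\hat a_{\mu\nu}.
\end{equation*}
The last term is the sum, over the $\hat a_l$-particles, of the swap between the wire and that particle's row label. Its norm on $k$-particle states is at most $k$. Together with (a), this proves (b) for $Z_l^-$. Taking adjoints, with $\hat b$ in place of $\hat a$, proves it for $Z_l^+$.

\emph{Growth of the particle number.$-$}
Write $H=H_0+H_+-H_+^\dagger$, where $H_0$ is independent of the $Z_l$ and $H_+$ creates one particle. The operator $G/\theta$ is block diagonal in the example index. In each block, its $Z$-dependent part is zero or $\ket\psi\bra{e_0}-\ket{e_0}\bra\psi$. Here $\psi=\iota_l(\omega Z_l\Pi_{l-1}\ket\nu)$ with $|\omega|=1$.

The $n$ coordinates of $\psi$ involve mutually orthogonal modes. On $k$-particle states, the creation parts of $\ket\psi\bra{e_0}$ and $\ket{e_0}\bra\psi$ therefore have squared norms at most $(n+k)/n$ and $(k+1)/n$, respectively. It follows that $\|H_+\|\leq2\sqrt{1+k/n}$ on these states.

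Put $n_0=\delta n$. For $0\leq m\leq L$ define
\begin{equation*}
\|F\|_m^2=\sum_k\varpi(k)\|F_k\|^2,\qquad\varpi(k)=(1+k/n_0)^m,
\end{equation*}
where $F_k$ is the $k$-particle component. Since $m\leq n_0$, we have $\varpi(k+1)-\varpi(k)\leq2m\varpi(k)/(n_0+k)$. If $\partial_\tau F=HF$, the anti-Hermitian term $H_0$ drops out, and
\begin{align*}
\partial_\tau\|F\|_m^2&=2\re\sum_k[\varpi(k+1)-\varpi(k)]\,\EE\ip{F_{k+1}}{H_+F_k}\\
&\leq\frac{8m}{n_0}\sum_k\varpi(k)\|F_{k+1}\|\|F_k\|\leq\frac{8m}{n_0}\|F\|_m^2 .
\end{align*}
Propagators of total duration $T\leq n_0$ therefore multiply these norms by at most $e^{4L}$ altogether.

We also need (a) and (b) as bounds from $\|\cdot\|_{m+1}$ to $\|\cdot\|_m$. In case (a) the norm is at most $\sqrt\delta$, because $k/n\leq\delta(1+k/n_0)$. In case (b) it is at most $1$ for $Z_l^-$. It is at most $\sqrt e$ for $Z_l^+$, because $\varpi(k+1)\leq e\,\varpi(k)$.

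\emph{Derivatives of the oracle.$-$}
The conjugations in $\iota_l$ enter here. For diagonal contractions $Q_{l\nu}$ on the example index, with disjoint supports for different $\nu$,
\begin{equation*}
\frac{\partial(G/\theta)}{\partial(D_l)_{\mu\nu}}=
\begin{cases}
Q_{l\nu}\otimes\ket{l,\mu}\bra{e_0},&l\text{ even},\\
Q_{l\nu}\otimes\ket{e_0}\bra{l,\mu},&l\text{ odd}.
\end{cases}
\end{equation*}
The vector $\ket{l,\mu}$ is the $\mu$th basis vector of block $l$.

Both $\sum_\nu Q_{l\nu}\otimes\ket\nu$ and $\sum_\nu Q_{l\nu}\otimes\bra\nu$ are contractions. So are $\sum_\mu\ket{l,\mu}\bra{e_0}\otimes\bra\mu$ and its adjoint. Passing from $D_l$ to $Z_l$ adds only a projector on the column wire. The array $K_l(\tau)=\partial H(\tau)/\partial Z_l$ is independent of all the $Z$'s, and we have shown:
\begin{enumerate}
\item[(c)] $K_l(\tau)$ is a contraction if $l$ is even and its row index is absorbed, or if $l$ is odd and its row index is emitted. The column index may be attached either way.
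\end{enumerate}

Suppose an entry of $Z_l^-$ stands at time $\tau$ within the product in Eq.~(\ref{eqChain}). Commute it toward $\ket\zeta$, which it annihilates. Since $[Z_l^-,H]=K_l/n$, it is replaced by the integral over all \emph{earlier} times of an insertion $K_l/n$.

Likewise, commute an entry of $Z_l^+$ toward $\bra\xi$, where it gives zero in expectation. Multiplication by $\bar Z_l$ commutes with $H$, so $[H,Z_l^+]=K_l/n$. Thus $Z_l^+$ is replaced by the integral over all \emph{later} times of an insertion $K_l/n$. We call these replacements \emph{expansions}. They are unaffected by $Y$ or by operators already inserted for other layers, all of which commute with $Z_l^\pm$.

\emph{Ordering the chain.$-$}
Write out the indices in
\begin{equation*}
\overline{(s_L)_\mu}=\bra\mu\bar Z_L\bar\Pi_{L-1}\cdots\bar Z_1\bar\Pi_0\bar s_0 .
\end{equation*}
Insert the factors into the time-ordered product in the order $l=L,\dots,1$, treating $Y$ as the operator of layer $L+1$. At step $l$, split $\bar Z_l=Z_l^-+Z_l^+$. Place $Z_l^-$ immediately earlier than the operator of layer $l+1$, and $Z_l^+$ immediately later. If $l$ is even, expand $Z_l^+$ and leave $Z_l^-$. If $l$ is odd, expand $Z_l^-$ and leave $Z_l^+$. This produces $2^L$ terms, each an iterated integral.

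In every integrand, the row index of layer $l$ is contracted with the column index of layer $l+1$. Realize this contraction by a wire, emitted by the earlier operator and absorbed by the later one. The intervening projector, or its transpose, acts on the wire with norm at most $1$. The two end wires are closed by vectors of length at most $1$. By construction, each layer is of one of four types:
\begin{center}
\begin{tabular}{cccc}
\hline
layer & operator & row index & bound\\
\hline
even & $Z_l^-$ & emitted & (b)\\
even & $K_l/n$ & absorbed & (c)\\
odd & $K_l/n$ & emitted & (c)\\
odd & $Z_l^+$ & absorbed & (b)\\
\hline
\end{tabular}
\end{center}
After its time integration, an expanded layer contributes a factor at most $T/n\leq\delta$.

Group the layers into the $L/2$ pairs $(l-1,l)$ with $l$ even. If either member is expanded, the pair gains a factor $\delta\leq\sqrt\delta$. If neither is, then $Z_{l-1}^+$ stands later than $Z_l^-$. In that case $Z_l^-$ emits its column index as well as its row index, and (a) gains a factor $\sqrt\delta$. Every pair therefore gains at least $\sqrt\delta$.

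Finally, apply the weighted norm bounds in time order. Start with $m$ equal to the number of unexpanded layers, and lower $m$ by one at each of them. The constant function $\zeta$ has norm $1$ for every $m$, and $Y$ is a contraction for every $m$. At most $L/2$ operators $Z_l^+$ remain. The left side of Eq.~(\ref{eqChain}) is thus at most
\begin{equation*}
2^L\,e^{4L}\,e^{L/4}\,\delta^{L/4}\leq(200\,\delta^{1/4})^L=2^{-L}.
\end{equation*}

\end{document}
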